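# Optimal Aggregation for Transfer Learning in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A transfer procedure that does not know which sources to trust must combine $M$ candidate estimators using $n$ target observations. In mean regression, the squared estimation error of the best candidate can be matched up to $O(\log M/n)$. We show that this fails in quantile regression and determine what replaces it. Let the conditional error density be Lipschitz and lie, near zero, between two positive bounds with ratio $\kappa$. For arbitrary designs and candidates whose errors stay in that neighborhood, the smallest possible leading constant is $(\kappa+1)^2/(4\kappa)$. For sub-Gaussian designs in dimension $p\ge M$, suppose that some candidate is within $\eta$ of the target in $\ell_1$-norm, and that $\Delta\asymp\eta\sqrt{\log p/n}$ satisfies $\log p/n\lesssim\Delta\le(\log n)^{-4}$. A polynomial-time procedure based on smoothing then attains any leading constant $1+\nu\in[1,2]$ with remainder of order $\log M/n+\Delta^2/(\sqrt\nu\vee\Delta^{1/3})$. For standard Gaussian covariates with an intercept and $p\ge n^3$, this remainder is minimax optimal for $\nu$ below the square of an explicit Gaussian expectile. Above that value the optimal remainder drops to $\log M/n$. The lower bounds require $\kappa>1$ and a nondegenerate class of densities.

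## 1 Introduction

Data from related studies can sharpen the analysis of a small target study, whereas data from unrelated studies can spoil it. One seldom knows in advance which studies are related. A natural strategy is to fit several candidates, say one from the target alone and one for each group of sources, and to combine them using held-out target data. In mean regression this last step is almost free. For bounded data, aggregation attains the squared error of the best of $M$ candidates, with leading constant one, plus a remainder of order $\log M/n$ (Tsybakov, 2003; Lecué and Rigollet, 2014). Li, Cai and Li (2022) use aggregation to protect Trans-Lasso against negative transfer.

This paper seeks the corresponding guarantee for quantile regression (QR). Zhang and Zhu (2022) developed a smoothed two-step method for high-dimensional QR transfer. They observed that the estimation error of aggregated QR estimators was poorly understood, and turned instead to source detection, which requires a gap between useful and useless sources. Related transfer methods are studied by Huang et al. (2022), Jin et al. (2024) and Bai et al. (2024).

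Work on combining quantile estimators has concentrated on the check loss (Shan and Yang, 2009; Lu and Su, 2015). The excess check loss is a squared error weighted by the unknown conditional density (Angrist et al., 2006). If that density lies between $f_l$ and $f_u$, converting a check-loss oracle inequality into one for the estimation error, in the manner of Steinwart and Christmann (2011), costs a factor $\kappa=f_u/f_l$. To our knowledge, it was not known how much of this factor is unavoidable.

Consider $n$ independent target observations from the model
$$
y=x^\top\beta+\epsilon,\qquad \mathbb P(\epsilon\le0\mid x)=\tau,\qquad x\in\mathbb R^p .
$$
The candidates $b_1,\dots,b_M\in\mathbb R^p$, $M\ge2$, are computed from the sources and from other target observations, so we treat them as fixed. Write $\|b\|^2=\mathbb E(x^\top b)^2$, which is the squared Euclidean norm for isotropic designs. We look for the best leading constant $A$ and remainder $\mathcal R$ in
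$$
\|\hat\beta-\beta\|^2\le A\,r_*^2+\mathcal R,\qquad r_*=\min_{j\le M}\|b_j-\beta\| .
$$
Two numbers govern the answer. One is the Kantorovich constant $\Gamma_\kappa$. The other is the expectile $e_\kappa$ of level $\kappa/(1+\kappa)$ of $U\sim N(0,1)$. They are defined by
$$
\Gamma_\kappa=\frac{(\kappa+1)^2}{4\kappa},\qquad \mathbb E(e_\kappa+U)_+=\kappa\,\mathbb E(e_\kappa+U)_- .
$$

We make three contributions. All assume the density bounds of Condition 1 below, and the lower bounds also assume the nondegeneracy Condition 2.

1. **Arbitrary designs.** If all candidate errors stay in the window where the density is controlled, the optimal leading constant is exactly $\Gamma_\kappa$. Below it, the worst-case remainder does not tend to zero. At and just above it, we find the optimal remainder when $n^2\le M\le e^n$.
2. **Sub-Gaussian designs with one transferable candidate.** Let $M\le p$, $\min_j\|b_j-\beta\|_1\le\eta$ and $\Delta\asymp\eta\sqrt{\log p/n}$, with $\log p/n\lesssim\Delta\le(\log n)^{-4}$. Leading constant one is attained in polynomial time, with remainder of order $\log M/n+\Delta^{5/3}$. The other candidates are arbitrary, and no gap is needed.
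3. **A phase transition.** In the same range, for standard Gaussian covariates with an intercept and $p\ge n^3$, we find the minimax remainder for every fixed leading constant $A\ge1$ except $1+e_\kappa^2$. The term $\Delta^{5/3}$ is necessary at $A=1$. The remainder depends on $\eta$ when $A<1+e_\kappa^2$ and does not when $A>1+e_\kappa^2$.

As $\kappa\to\infty$ we have $\Gamma_\kappa\sim\kappa/4$, while $1+e_\kappa^2\sim2\log\kappa$. At $\kappa=100$ the two constants are about $25.5$ and $4.0$.

The closest results that we know concern other models. For density estimation in total variation, the optimal factor is $2$ (Chan et al., 2014; Bousquet et al., 2019), and Zou (2026) and Kale et al. (2026) give multiplicative-weights algorithms for that problem. Goldenshluger (2009) studies aggregation in $L_p$ in the white noise model, where the $L_2$ factor is one. The obstruction here arises in $L_2$ and is caused by heteroscedasticity. We credit the tools that we borrow where they appear.

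Section 2 describes the procedures and Section 3 states their guarantees. Section 4 discusses what remains open. Proofs are in the Appendix.

We close with notation. Let $\rho_\tau(t)=t(\tau-\mathbf I\{t\le0\})$, and let $\widehat Q(b;\mathcal I)$ be the average of $\rho_\tau(y_i-x_i^\top b)$ over $i\in\mathcal I$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $t_\pm=(\pm t)\vee0$. For a failure probability $\alpha\in(0,1/2]$, put
$$
\ell=\frac{\log(M/\alpha)}n,\qquad L=\log(pM/\alpha),\qquad \Delta=\eta\sqrt{L/n}.
$$
Unless indicated otherwise, the positive constants $c,C$, those implicit in $\lesssim$ and $\asymp$, and the meaning of "large $n$" depend only on $\tau$ and the constants in Conditions 1 and 3.

## 2 Methodology

### 2.1 Sequential averaging

For arbitrary designs we use a known rule. It is the Prod update of Cesa-Bianchi et al. (2007), applied to the linearized check loss and averaged over time; see also Gaillard et al. (2014) and Wintenberger (2017). Our contribution here is the exact constant for its estimation error.

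**Algorithm 1** (input: a step size $\lambda$).

1. Set $w_{1j}=1/M$ for all $j$.
2. For $i=1,\dots,n$, put $\beta_i=\sum_jw_{ij}b_j$ and
$$
Z_{ij}=\lambda\big(\mathbf I\{y_i\le x_i^\top\beta_i\}-\tau\big)\,x_i^\top(\beta_i-b_j),\qquad w_{i+1,j}=w_{ij}(1+Z_{ij}).
$$
3. Return $\hat\beta=n^{-1}\sum_i\beta_i$.

### 2.2 Smoothed aggregation

Dividing the quantile score by the conditional density at zero would remove the density weighting to first order. That density is an arbitrary function of $x$, and we cannot estimate it. It suffices, however, to learn a weight $W(x)$ that acts like its reciprocal against finitely many quadratic functions of $x$. We learn $W$ from the second derivative of the check loss after convolution with a uniform kernel.

Split the sample into four folds $\mathcal I_1,\dots,\mathcal I_4$ of size $n'=\lfloor n/4\rfloor$.

**Algorithm 2** (input: $\eta$, $f_l$, $f_u$, $\alpha$ and a bandwidth $h$).

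1. **Debiasing.** For $j\le M$, let $b_{M+j}$ minimize $\widehat Q(b;\mathcal I_1)$ subject to $\|b-b_j\|_1\le\eta$. Append these vectors to the list.
2. **Pilot.** Let $\tilde\beta$ minimize $\widehat Q(\cdot\,;\mathcal I_2)$ over the list.
3. **Smoothing.** Let $\mathcal D$ consist of the signed coordinate vectors and all vectors $(b_j-b_k)/\|b_j-b_k\|_2$ with $b_j\ne b_k$. Give each test function $\phi(x)=(x^\top d)(x^\top d')$, $(d,d')\in\mathcal D^2$, the initial weight $w_\phi=1$. For each $i\in\mathcal I_3$ in turn, define
$$
W_i(x)=\begin{cases}1/f_u,&\text{if }\sum_\phi w_\phi\,\phi(x)>0,\\ 1/f_l,&\text{otherwise,}\end{cases}\qquad k_i=\frac{\mathbf I\{|y_i-x_i^\top\tilde\beta|\le h\}}{2h}.
$$
Then multiply each $w_\phi$ by $1+Z_{i\phi}+Z_{i\phi}^2$, where
$$
Z_{i\phi}=\sqrt{hL/n}\;\phi(x_i)\{W_i(x_i)k_i-1\}.
$$
Let $W$ be the average of the functions $W_i$.
4. **Aggregating.** For $i\in\mathcal I_4$, form the pseudo-responses
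$$
\tilde y_i=x_i^\top\tilde\beta+W(x_i)\big(\tau-\mathbf I\{y_i\le x_i^\top\tilde\beta\}\big).
$$
Let $\widehat R(b)$ be the average of $(\tilde y_i-x_i^\top b)^2$ over $\mathcal I_4$. Return $\hat\beta=\sum_j\hat w_jb_j$, where $\hat w$ minimizes $\widehat R(\sum_jw_jb_j)+\sum_jw_j\widehat R(b_j)$ over probability vectors.

The computation consists of linear programs, polynomially many weight updates and one convex quadratic program. Step 1 is a constrained form of the debiasing step of Zhang and Zhu (2022). Step 3 combines approximate balancing (Javanmard and Montanari, 2014) with online calibration (Gupta et al., 2022), and its quadratic multiplier follows an idea of Catoni (2012). Step 4 applies Q-aggregation (Dai et al., 2012) to a recentered influence function (Firpo et al., 2009).

### 2.3 Tail comparisons for Gaussian covariates

Suppose that $x=(1,\xi^\top)^\top$ with $\xi$ centered Gaussian. Write $b_j=(a_j,g_j)$ and $\beta=(a,g)$, separating intercept and slopes. Two slope vectors can be compared without knowing the density, by looking only where their predictions differ greatly. This resembles identification at infinity (Chamberlain, 1986). We combine the comparisons in a round-robin tournament, as in Ajtai et al. (2016).

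**Algorithm 3** (input: a threshold $T$).

1. **Pilot.** Run Step 2 of Algorithm 2, and let $\tilde a$ be the intercept of $\tilde\beta$.
2. **Comparing.** For $g_j\ne g_k$, put $z_i=\xi_i^\top(g_j-g_k)/\|g_j-g_k\|_2$ and
$$
S_{jk}=\frac1{n'}\sum_{i\in\mathcal I_3}\operatorname{sign}(z_i)\,\mathbf I\{|z_i|\ge T\}\Big(\mathbf I\{y_i\le\tilde a+\xi_i^\top(g_j+g_k)/2\}-\tau\Big).
$$
Note that $S_{kj}=-S_{jk}$. Say that $k$ beats $j$ if $S_{jk}>0$, and settle all undecided pairs arbitrarily. Let $\hat\jmath$ have the most wins.
3. **Recentering.** Return $\hat\beta=(\hat a,g_{\hat\jmath})$, where $\hat a$ is the sample $\tau$-quantile of $y_i-\xi_i^\top g_{\hat\jmath}$ over $\mathcal I_4$.

## 3 Theoretical Guarantees

### 3.1 The optimal constant for arbitrary designs

**Condition 1.** Almost surely, the conditional density $f(t\mid x)$ of $\epsilon$ is $l_0$-Lipschitz on $\mathbb R$ and satisfies $0<f_l\le f(t\mid x)\le f_u$ for $|t|\le t_0$. We write $\kappa=f_u/f_l$.

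**Condition 2** (for lower bounds only). We have $\kappa>1$ and $4f_ut_0<\tau\wedge(1-\tau)$, and $l_0$ exceeds a constant determined by $(\tau,f_l,f_u,t_0)$.

**Remark 1.** Condition 1 is the density condition of Zhang and Zhu (2022), with the upper bound imposed on the whole window. Condition 2 ensures that the class contains densities that are flat at either extreme value.

**Theorem 1.** *Assume Condition 1 and*
$$
\max_j|x^\top(b_j-\beta)|\le t_0\quad\text{almost surely}.\tag{1}
$$
*Let $0<\nu\le1$ and $\lambda=\nu/\{16\Gamma_\kappa(1/f_l+1/f_u)+4t_0\}$. With probability at least $1-\alpha$, Algorithm 1 satisfies*
$$
\|\hat\beta-\beta\|^2\le(\Gamma_\kappa+\nu)\,r_*^2+C\ell/\nu .
$$

To state the converse, define
$$
\mathcal E(A)=\inf_{\hat\beta}\sup\big\{\mathbb E\|\hat\beta-\beta\|^2-Ar_*^2\big\}.
$$
The supremum is over all dimensions, distributions and lists of $M$ candidates that satisfy Condition 1 and (1). The estimator may know the law of $x$.

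**Theorem 2.** *Assume Condition 2, and let $\ell_0=\log M/n$.*

*(a) For all $n\ge1$, $M\ge2$ and $0\le A<\Gamma_\kappa$, we have $\mathcal E(A)\ge c(\Gamma_\kappa-A)$.*

*(b) If $n\ge16$, $n^2\le M\le e^n$ and $0\le\nu\le1$, then $\mathcal E(\Gamma_\kappa+\nu)\asymp\ell_0/(\nu\vee\sqrt{\ell_0})$.*

**Remark 2.** Part (a) applies with only two candidates and with any sample size. Its proof uses a categorical design with many levels, which is far from sub-Gaussian. The next two subsections show what a regular design changes.

### 3.2 Estimation error of smoothed aggregation

**Condition 3.** For all $b\ne0$ and $t\ge0$, $\mathbb P(|x^\top b|\ge v_1\|b\|_2t)\le2e^{-t^2/2}$. The smallest eigenvalue of $\mathbb Exx^\top$ is at least $\gamma>0$.

**Condition 4.** We have $\min_j\|b_j-\beta\|_1\le\eta$ and $L/n\le\Delta\le(\log n)^{-4}$.

The candidate in Condition 4 is unknown, and it need not be the one that attains $r_*$.

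**Theorem 3.** *Assume Conditions 1, 3 and 4. Let $n$ be large and $0<h\le t_0/2$. With probability at least $1-\alpha$, Algorithm 2 satisfies*
$$
\|\hat\beta-\beta\|^2\le r_*^2+C\Big\{h^2(r_*^2\wedge\Delta)+\frac{\Delta^2}h+\ell\Big\}.\tag{2}
$$
*In particular, for $0\le\nu\le1$ and $h=c(\sqrt\nu\vee\Delta^{1/3})$ with $c$ a small constant,*
$$
\|\hat\beta-\beta\|^2\le(1+\nu)\,r_*^2+C\Big\{\ell+\frac{\Delta^2}{\sqrt\nu\vee\Delta^{1/3}}\Big\}.\tag{3}
$$

**Remark 3.** Let $\beta$ be $s$-sparse. Suppose that the list contains a target-only estimator with $\ell_1$-error $O(s\sqrt{L/n})$, which is the rate of $\ell_1$-penalized smoothed QR (Tan et al., 2022). If $sL/n\le c(\log n)^{-4}$, then (3) gives
$$
\|\hat\beta-\beta\|^2\le\min_j\|b_j-\beta\|^2+C\ell+C(sL/n)^{5/3}
$$
with no assumption on the sources. When $s\to\infty$, both additional terms are of smaller order than the target-only rate $sL/n$. Negative transfer relative to that candidate is therefore confined to lower-order terms.

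### 3.3 The phase transition for Gaussian designs

**Theorem 4.** *Assume Conditions 1 and 3, and let $x=(1,\xi^\top)^\top$ with $\xi$ centered Gaussian with unknown covariance. For each $\nu\in(0,1]$ there are constants $T,c_\nu,C_\nu$ with the following property. If $r_*^2+\ell\le c_\nu$, then with probability at least $1-\alpha$, Algorithm 3 satisfies*
$$
\|\hat\beta-\beta\|^2\le(1+e_\kappa^2+\nu)\,r_*^2+C_\nu\ell .
$$
*The assumption $r_*^2+\ell\le c_\nu$ can be replaced by Condition 4, if Step 1 of Algorithm 2 is run first and $n$ is large in terms of $\nu$.*

The first assertion uses no sparsity and no bound on the dimension.

Now fix $\xi\sim N(0,I_{p-1})$ and $\alpha=1/4$. Let $\mathcal R(\nu)$ be the infimum of all $R$ for which some estimator satisfies
$$
\mathbb P\big\{\|\hat\beta-\beta\|^2>(1+\nu)r_*^2+R\big\}\le1/4
$$
whenever Condition 1 holds and $\min_j\|b_j-\beta\|_1\le\eta$.

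**Theorem 5.** *Assume Condition 2, $2\le M\le p$, $p\ge n^3$ and $L/n\le\Delta\le(\log n)^{-4}$. Fix $0<\nu_-<e_\kappa^2<\nu_+$. For large $n$,*
$$
\mathcal R(\nu)\asymp
\begin{cases}
\dfrac{\log M}n+\dfrac{\Delta^2}{\sqrt\nu\vee\Delta^{1/3}},&0\le\nu\le\nu_-,\\[2ex]
\dfrac{\log M}n,&\nu\ge\nu_+ .
\end{cases}
$$
*The constants and the threshold for $n$ may depend on $\nu_\pm$, but not on $\nu$.*

**Remark 4.** In this range, leading constant one and the classical remainder are compatible if and only if $\Delta\lesssim(\log M/n)^{3/5}$. For $\eta\asymp1$ and fixed $M$, the optimal remainder at constant one is $(\log p/n)^{5/6}$ instead of $1/n$. The hard targets at $\nu=0$ have $O(n\Delta/L)$ nonzero coefficients, so the exponent $5/3$ is already needed for sparse targets.

**Remark 5.** Within each lower-bound construction the list of candidates is fixed. We may therefore give the statistician unlimited data from sources whose coefficient vectors are the $b_j$, without changing the bounds. Access to raw source data does not remove the obstruction.

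## 4 Discussion

We have determined the price of combining quantile regression estimators, measured in estimation error, for arbitrary designs and for the Gaussian design with an intercept. It differs from the price in mean regression both in the leading constant and in the rate of the remainder.

Several questions remain open. We do not settle the critical case $\nu=e_\kappa^2$ or locate the threshold for other sub-Gaussian designs. Theorem 5 does not cover $p<n^3$. The tuning uses the constants of the conditions, including $\eta$, and the candidates must be independent of the aggregation sample. We have not studied the algorithms numerically. The constant $C_\nu$ of Theorem 4 grows very quickly as $\nu\to0$, so Algorithm 3 is mainly a device for locating the threshold.

## Appendix A. Proofs of the upper bounds

Put $u_x(t)=\mathbb P(\epsilon\le t\mid x)-\tau$. An $l_0$-Lipschitz density is at most $\sqrt{l_0}$. Hence Condition 1 gives
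$$
c(|t|\wedge1)\le\operatorname{sign}(t)\,u_x(t)\le C(|t|\wedge1).\tag{4}
$$
We write $\mathbb E_i$ for expectation given everything used before observation $i$, and $\mathbb E_x$ for expectation over a new observation with the data fixed. Under Condition 3, the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent.

### A.1 Proof of Theorem 1

Let $B=1/f_l+1/f_u$. We first prove a pointwise form of the Kantorovich inequality:
$$
v^2\le\Gamma_\kappa e^2+B\omega\,v(v-e)\qquad\text{for all }v,e\in\mathbb R,\ \omega\in[f_l,f_u].\tag{5}
$$
Put $t=B\omega\in[1+1/\kappa,\,1+\kappa]$. The right side minus the left is $(t-1)v^2-tve+\Gamma_\kappa e^2$. Its discriminant is
$$
t^2-4\Gamma_\kappa(t-1)=(t-1-\kappa)(t-1-1/\kappa)\le0,
$$
which proves (5).

By induction, the weights remain a probability vector, because $\sum_jw_{ij}Z_{ij}=0$ and $|Z_{ij}|\le2t_0\lambda\le1/2$. Thus $\prod_i(1+Z_{ij})\le M$.

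Fix $j$ attaining $r_*$. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, the products
$$
\prod_{i\le k}(1+Z_{ij})^{-1}\exp\{\mathbb E_i(Z_{ij}-2Z_{ij}^2)\}
$$
form a nonnegative supermartingale started at one. By Markov's inequality, with probability at least $1-\alpha$,
$$
\frac1n\sum_i\mathbb E_i(Z_{ij}-2Z_{ij}^2)\le\ell .
$$

Let $v=x^\top(\beta_i-\beta)$ and $e=x^\top(b_j-\beta)$. By (1), $|v|\le t_0$, so $u_x(v)=\omega v$ for some $\omega=\omega(x)\in[f_l,f_u]$. Therefore
$$
\mathbb E_iZ_{ij}=\lambda\,\mathbb E_x[\omega v(v-e)],\qquad \mathbb E_iZ_{ij}^2\le2\lambda^2(\|\beta_i-\beta\|^2+r_*^2).
$$
With $V=n^{-1}\sum_i\|\beta_i-\beta\|^2$, inequality (5) gives
$$
V\le\Gamma_\kappa r_*^2+4B\lambda(V+r_*^2)+B\ell/\lambda .
$$
As $4B\lambda\le1/4$ and $\Gamma_\kappa\ge1$, it follows that
$$
V\le(\Gamma_\kappa+16\Gamma_\kappa B\lambda)r_*^2+2B\ell/\lambda .
$$
Finally, $16\Gamma_\kappa B\lambda\le\nu$, and $\|\hat\beta-\beta\|^2\le V$ by convexity. ∎

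### A.2 Proof of Theorem 3

Let $\bar r$ be the smallest error $\|b_j-\beta\|$ in the list passed to Step 2, and let $\tilde r=\|\tilde\beta-\beta\|$.

**Lemma 1.** *Assume Conditions 1 and 3.*

*(a) Under Condition 4 and for large $n$, Step 1 gives $\bar r^2\le r_*^2\wedge C\Delta$ with probability at least $1-\alpha/4$.*

*(b) For a fixed list of at most $2M$ vectors with $\bar r^2+\ell\le c$, Step 2 gives $\tilde r^2\le C(\bar r^2+\ell)$ with probability at least $1-\alpha/4$.*

*Proof.* The excess check risk is
$$
Q(b)=\mathbb E\{\rho_\tau(y-x^\top b)-\rho_\tau(\epsilon)\}=\mathbb E\int_0^{x^\top(b-\beta)}u_x(t)\,dt .
$$
By the Paley–Zygmund inequality, $|x^\top(b-\beta)|\ge\|b-\beta\|/2$ with probability at least $c$. Together with (4), this yields
$$
c\big(\|b-\beta\|^2\wedge\|b-\beta\|\big)\le Q(b)\le C\|b-\beta\|^2.\tag{6}
$$

(a) Choose $j_0$ with $\|b_{j_0}-\beta\|_1\le\eta$. Since $\beta$ is feasible for this index,
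$$
Q(b_{M+j_0})\le S:=\sup_{\|b-\beta\|_1\le2\eta}\big|\widehat Q(b;\mathcal I_1)-\widehat Q(\beta;\mathcal I_1)-Q(b)\big| .
$$
Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). With independent random signs $\sigma_i$, they give, for $t>0$,
$$
\mathbb Ee^{tS}\le\mathbb E\exp\Big(8t\eta\,\Big\|\frac1{n'}\sum_i\sigma_ix_i\Big\|_\infty\Big)\le2p\,e^{Ct^2\eta^2/n}.
$$
So $S\le C\Delta$ with the stated probability. Since $\Delta$ is small, (6) proves the claim.

(b) The check loss is 1-Lipschitz. A sub-Gaussian tail bound and a union bound therefore show that, for all $j$, the quantity $\widehat Q(b_j;\mathcal I_2)-\widehat Q(\beta;\mathcal I_2)$ is within $C\sqrt\ell\,\|b_j-\beta\|$ of $Q(b_j)$. By (6),
$$
c(\tilde r^2\wedge\tilde r)\le C\bar r^2+C\sqrt\ell\,(\tilde r+\bar r).
$$
If $\bar r^2+\ell$ is small, this excludes $\tilde r\ge1$ and then gives the claim. ∎

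For the rest of the proof, condition on the first two folds and on the events of Lemma 1. Condition 4 implies $\ell\le\Delta\le\eta^2$. Hence
$$
\tilde r^2\le C\{(r_*^2\wedge\Delta)+\ell\}\le C\Delta\le C\eta^2.\tag{7}
$$
Put $\tilde v=x^\top(\tilde\beta-\beta)$ and $f_h(x)=(2h)^{-1}\int_{\tilde v-h}^{\tilde v+h}f(t\mid x)\,dt$, so that $\mathbb E(k_i\mid x_i)=f_h(x_i)$.

**Lemma 2.** *With probability at least $1-\alpha/4$,*
$$
\max_\phi\big|\mathbb E_x[\phi\,(Wf_h-1)]\big|\le C\sqrt{L/(nh)} .
$$

*Proof.* We have $\mathbb E(k_i^2\mid x_i)\le C/h$ and $\mathbb E_x\phi^2\le C$. Thus $\mathbb E_iZ_{i\phi}^2\le CL/n$.

Let $\Phi_i$ be the weighted average of the tests just before observation $i$. If $|\tilde v|\le t_0/2$, then $f_h\in[f_l,f_u]$, and the choice of $W_i$ makes $\Phi_i(W_if_h-1)\le0$. By (7), the event $|\tilde v|>t_0/2$ has probability at most $2e^{-c/\Delta}\le1/n$. The Cauchy–Schwarz inequality then gives
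$$
\mathbb E_x[\Phi_i(W_if_h-1)]\le C/\sqrt n .
$$
In conditional expectation, each update therefore multiplies the total weight by at most $1+CL/n$. There are at most $e^{CL}$ tests. By Markov's inequality, the final total weight is at most $e^{CL}$ with probability at least $1-\alpha/8$.

Next, $(1+z+z^2)^{-1}\le1-z+z^2$ for every real $z$. For each $\phi$, the running products of
$$
(1+Z_{i\phi}+Z_{i\phi}^2)^{-1}\exp\{\mathbb E_i(Z_{i\phi}-Z_{i\phi}^2)\}
$$
thus form a nonnegative supermartingale. With probability at least $1-\alpha/8$, all their final values are at most $e^{CL}$.

On both events, $\sum_i\mathbb E_iZ_{i\phi}\le CL$ for every $\phi$. The left side equals $n'\sqrt{hL/n}\;\mathbb E_x[\phi(Wf_h-1)]$. The tests are closed under negation, so the lemma follows. ∎

*Bias of the pseudo-response.* Let $\psi(x)=\mathbb E(\tilde y\mid x)-x^\top\beta$. Then
$$
\psi=\tilde v-Wu_x(\tilde v)=(1-Wf_h)\tilde v+W\{f_h\tilde v-u_x(\tilde v)\},
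$$
and Lipschitz continuity gives $|f_h\tilde v-u_x(\tilde v)|\le l_0|\tilde v|(h+|\tilde v|)$.

The vector $\tilde\beta-\beta=(\tilde\beta-b_{j_0})+(b_{j_0}-\beta)$ is a nonnegative combination of elements of $\mathcal D$. By (7), the coefficients sum to at most $\|\tilde\beta-b_{j_0}\|_2+\eta\le C\eta$. Lemma 2 and Condition 3 now give
$$
\max_{d\in\mathcal D}\big|\mathbb E_x[(x^\top d)\psi]\big|\le\zeta:=C\big(\Delta/\sqrt h+h\tilde r+\tilde r^2\big).\tag{8}
$$

*Aggregation.* Condition also on the third fold. Let $b_*$ attain $\bar r$, and put
$$
\theta=\hat\beta-b_*,\qquad D^2=\sum_j\hat w_j\|b_j-b_*\|^2 .
$$
Let $\mathbb P_n$, $\|\cdot\|_n$ and $D_n$ be the empirical versions on $\mathcal I_4$. The derivative of the objective at $\hat w$, in the direction of the vertex corresponding to $b_*$, is nonnegative. Written out, this says
$$
\|\theta\|_n^2+\tfrac12D_n^2\le2\,\mathbb P_n[(\tilde y-x^\top b_*)\,x^\top\theta].\tag{9}
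$$

The variables $\tilde y-x^\top b_*$ and $x^\top(b_j-b_*)/\|b_j-b_*\|$ have bounded sub-Gaussian norms. By Bernstein's inequality, with probability at least $1-\alpha/4$, the empirical means of all their pairwise products are within $C\sqrt\ell$ of the true means. Expand $\theta=\sum_j\hat w_j(b_j-b_*)$ and use $\sum_j\hat w_j\|b_j-b_*\|\le D$. With (8), we obtain
$$
\|\theta\|_n^2\ge\|\theta\|^2-C\sqrt\ell D^2,\qquad D_n^2\ge(1-C\sqrt\ell)D^2,
$$
$$
\mathbb P_n[(\tilde y-x^\top b_*)\,x^\top\theta]\le-\langle\theta,b_*-\beta\rangle+CD(\zeta+\sqrt\ell),
$$
where $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$. Since $\ell$ is small, (9) yields
$$
\|\hat\beta-\beta\|^2-\bar r^2=\|\theta\|^2+2\langle\theta,b_*-\beta\rangle\le-\tfrac14D^2+CD(\zeta+\sqrt\ell)\le C(\zeta^2+\ell).
$$
Inserting (7) and (8), and using $\bar r\le r_*$, proves (2).

For (3), choose $c$ so that $Ch^2\le\nu\vee\Delta^{2/3}$. Then $Ch^2(r_*^2\wedge\Delta)$ is at most $\nu r_*^2$ when $\nu\ge\Delta^{2/3}$, and at most $\Delta^{5/3}$ otherwise. ∎

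### A.3 Proof of Theorem 4

By Lemma 1(b), $|\tilde a-a|\le\tilde r\le C(r_*+\sqrt\ell)$. Let $D_j^2=\mathbb E\{\xi^\top(g_j-g)\}^2$.

*One comparison.* Suppose that $D_j>D_k$, and define $z$ as in Algorithm 3. Gaussian projection gives
$$
\tilde a-a+\xi^\top\{(g_j+g_k)/2-g\}=\vartheta z+N,
$$
where $N$ is independent of $z$ and $\mathbb EN^2\le(\tilde r+D_j)^2$. Since $\|g_j-g_k\|_2\le C(D_j+D_k)$,
$$
\vartheta=\frac{D_j^2-D_k^2}{2\|g_j-g_k\|_2\operatorname{Var}(z)}\ge c(D_j-D_k).
$$

Put $t=\vartheta T/2$ and consider the event $|z|\ge T$. By (4), the quantity $\operatorname{sign}(z)u_x(\vartheta z+N)$ is at least $c(t\wedge1)$ if $|N|\le t$. Otherwise it is at least $-C(|N|\wedge1)\ge-C(t\wedge1)N^2/t^2$. By independence,
$$
\mathbb ES_{jk}\ge\mathbb P(|z|\ge T)\,(t\wedge1)\,\big(c-C\,\mathbb EN^2/t^2\big).
$$
Because $\operatorname{Var}(z)\ge\gamma$, the probability here is at least a positive constant depending on $T$.

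By Hoeffding's inequality, with probability at least $1-\alpha/4$, every $S_{jk}$ is within $C\sqrt\ell$ of its mean. If $\ell$ is small in terms of $T$, we conclude that
$$
j\text{ beats }k\quad\Longrightarrow\quad D_j\le D_k+C(\tilde r+D_j)/T+C_T\sqrt\ell.\tag{10}
$$

*The tournament.* Let $j_*$ attain $r_*$. Then $\hat\jmath$ equals $j_*$, beats $j_*$, or beats an index that beats $j_*$. Otherwise $j_*$ would have more wins than $\hat\jmath$. For large $T$, at most two applications of (10) give
$$
D:=D_{\hat\jmath}\le(1+C/T)\,r_*+C_T\sqrt\ell.\tag{11}
$$

*The intercept.* Given the earlier folds,
$$
\Psi(t):=\mathbb P(y-\xi^\top g_{\hat\jmath}\le a+t)-\tau=\mathbb E_x\,u_x(t+DU),
$$
with $U$ standard normal. Condition 1 implies $u_x(w)\ge f_lw_+-f_uw_--Cw^2$ for all $w$; the last term covers $|w|>t_0$. The function $w\mapsto f_lw_+-f_uw_-$ has slope at least $f_l$. By the definition of $e_\kappa$, it has mean zero at $w=D(e_\kappa+U)$. Hence, for $t>0$,
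$$
\Psi(e_\kappa D+t)\ge f_lt-C(D^2+t^2).
$$
By symmetry, the same lower bound holds for $-\Psi(-e_\kappa D-t)$.

Take $t=C'(D^2+\sqrt\ell)$ with $C'$ large. This number is small when $c_\nu$ is small. Hoeffding's inequality at the two points shows that $|\hat a-a|\le e_\kappa D+t$ with probability at least $1-\alpha/4$. Therefore
$$
\|\hat\beta-\beta\|\le(1+e_\kappa^2)^{1/2}D+C(D^2+\sqrt\ell).
$$
Insert (11), choose $T$ large and then $c_\nu$ small, and square using Young's inequality. This proves the first assertion, with total failure probability at most $3\alpha/4$.

For the second assertion, apply the argument to the enlarged list. By Lemma 1(a), that list satisfies $\bar r\le r_*$ and $\bar r^2+\ell\le C\Delta\le c_\nu$. ∎

## Appendix B. Proofs of the lower bounds

The constructions hide a correlation between the conditional density and the part of the quantile function that no candidate explains. Hiding a correlation between two nuisance components is a device used by Robins et al. (2009) and Cai and Guo (2017). The argument with distinct cells in B.1 follows the lower bounds for density estimation of Chan et al. (2014).

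Put $\omega_0=(f_l+f_u)/2$. For each $\omega\in\{f_l,\omega_0,f_u\}$, fix a distribution function $H_\omega$ that equals $\tau+\omega y$ on $[-4t_0,4t_0]$ and has a smooth positive density with Gaussian tails. Condition 2 permits this. Fix a smooth function $G$ that equals one on $[-2t_0,2t_0]$ and vanishes outside $[-4t_0,4t_0]$. Choose $0<q_0\le t_0/2$ with $q_0\|G'\|_\infty\le1/2$. For $|q|\le q_0$,
$$
F_{\omega,q}=H_\omega-\omega qG
$$
is a distribution function with $\tau$-quantile $q$ and with density $\omega$ on $[-2t_0,2t_0]$. After centering at $q$, it satisfies Condition 1 when $l_0$ is large.

### B.1 Proof of Theorem 2

For the upper bound in (b), run Algorithm 1 with $\nu\vee\sqrt{\ell_0}$ in place of $\nu$. Its step size does not involve $\alpha$, so we may integrate the tail bound of Theorem 1. Then use $r_*\le t_0$.

*Construction.* Let $M'=\lfloor M/2\rfloor$. Let $\zeta_1,\dots,\zeta_{M'}$ be independent random signs, and let $S$ be an independent uniform variable on $\{1,\dots,J\}$. The covariates are the products $\zeta_k\mathbf I\{S=i\}$.

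Draw the unknown parameters as follows. Let $\sigma$ be uniform on the $2M'$ functions $\pm\zeta_k$. Let $V_1,\dots,V_J$ be independent signs with mean $\mu=(\kappa-1)/(\kappa+1)$. Put $\omega(1)=f_l$ and $\omega(-1)=f_u$. Then
$$
\mathbb E[\omega(V)V]=0,\qquad\operatorname{Var}(V)=1-\mu^2=1/\Gamma_\kappa .
$$
For $r,t\in[0,q_0/2]$, let $y$ given $x$ have distribution $F_{\omega(V_S),q}$, where $q=\sigma(rV_S+t)$ is linear in $x$. The candidates are the linear functions $\pm\zeta_k(r\mu+t)$, with one repeated if $M$ is odd. Condition 1 and (1) hold, and the prior mean of $r_*^2$ is at most $r^2/\Gamma_\kappa$.

*Bayes risk.* Evaluate the risk at a new covariate $x_{n+1}$. As $J\to\infty$, the indices $S_1,\dots,S_{n+1}$ are distinct with probability tending to one. On that event, $V_{S_{n+1}}$ is independent of $\sigma$ and the data. Moreover, given $\sigma$ and the covariates, the responses are independent with distribution functions
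$$
\mathbb EH_{\omega(V)}-t\,\sigma(x_i)\,\mathbb E[\omega(V)]\,G .\tag{12}
$$
Let $\pi$ be the posterior of $\sigma$ in experiment (12), and put $\delta=\mathbb E\sum_k\{\pi(\zeta_k)-\pi(-\zeta_k)\}^2$. In the limit, the Bayes risk is at least the mean posterior variance of $q(x_{n+1})$. For $A\ge0$ this gives
$$
\mathcal E(A)\ge r^2(1-\mu^2)+(r\mu+t)^2(1-\delta)-Ar^2/\Gamma_\kappa.\tag{13}
$$

(a) Take $t=0$ and $r=q_0/2$. Then (12) does not depend on $\sigma$, so $\delta=0$. The right side of (13) equals $r^2(1-A/\Gamma_\kappa)$.

(b) Take $t=c_1\sqrt{\ell_0}$ with $c_1$ small. Let $\Lambda_\sigma$ be the likelihood ratio of (12) with respect to the case $t=0$, whose expectation we denote by $\mathbb E_0$. Then $\mathbb E_0\Lambda_\sigma^2\le e^{Cnt^2}\le M^{1/2}$, and
$$
\delta\le\mathbb E\max_\sigma\pi(\sigma)=\frac{\mathbb E_0\max_\sigma\Lambda_\sigma}{2M'}\le\Big(\frac{M^{1/2}}{2M'}\Big)^{1/2}\le\frac2{\sqrt n}.
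$$
Since $\delta\le1/2$, inequality (13) implies
$$
\mathcal E(\Gamma_\kappa+\nu)\ge2\mu rt-(\nu+2\delta)r^2\ge2\mu rt-5(\nu\vee\sqrt{\ell_0})r^2 .
$$
Take $r=\mu t/\{5(\nu\vee\sqrt{\ell_0})\}$, which is at most $c_1$. This gives the lower bound. ∎

### B.2 Proof of Theorem 5

The upper bounds follow from Theorems 3 and 4, because $\mathcal R$ is nonincreasing. Note that $\log p\le L\le3\log p$.

*The term $\log M/n$.* Let $b_j$ be $t$ times the $j$-th coordinate vector. Let $\beta$ be one of the $b_j$, so that $r_*=0$, and let $\epsilon\sim H_{\omega_0}$ be independent of $x$. The log-density has a bounded second derivative. Each hypothesis therefore has Kullback–Leibler divergence at most $Cnt^2$ from the model with $\beta=0$.

An estimator with squared error below $t^2/2$ identifies $j$. By Fano's inequality, doing so with probability $3/4$ requires
$$
Cnt^2\ge\operatorname{kl}(3/4,1/M)\ge c\log M,
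$$
where $\operatorname{kl}$ is the Bernoulli divergence. Hence $\mathcal R(\nu)\gtrsim\log M/n$ for every $\nu$.

*The term involving $\Delta$.* Let $U\sim N(0,1)$ and $\bar U=U\,\mathbf I\{|U|\le2\sqrt{\log n}\}$.

**Lemma 3.** *Let $r,\mu>0$. Suppose that for each sign $\sigma$ there is a conditional density $p_\sigma(y\mid U)$ with $\tau$-quantile $q=\sigma r(\mu+\bar U)$, under which $y-q$ satisfies Condition 1. Suppose also that, for one positive density $p_0$ and both signs,*
$$
\mathbb E\,p_\sigma(y\mid U)=p_0(y),\qquad\mathbb E\int\frac{\{p_\sigma(y\mid U)-p_0(y)\}^2}{p_0(y)}\,dy\le\chi .
$$
*If an integer $m\ge1$ satisfies $6n\chi/\log p\le m\le n$ and $r\sqrt m\le\eta$, then for large $n$,*
$$
\mathcal R(\nu)\ge r^2(\mu^2-\nu-n^{-0.7}).
$$

*Proof.* Form $m$ disjoint blocks of slope coordinates, each of size $J=\lfloor(p-1)/m\rfloor\ge p^{2/3}/2$. Let the unit vector $\theta$ have one entry $m^{-1/2}$ in each block, at an independent uniform position. Let $\sigma$ be a uniform sign. Put
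$$
U=\xi^\top\theta,\qquad\beta=\sigma r(\mu,\theta),\qquad y=\bar y+\sigma r(U-\bar U),\qquad\bar y\sim p_\sigma(\cdot\mid U).
$$
Then $y-x^\top\beta=\bar y-q$, so Condition 1 holds. The candidates are $(\pm r\mu,0)$, repeated to fill the list. Thus $r_*=r$ and $\min_j\|b_j-\beta\|_1=r\sqrt m\le\eta$.

With probability at least $1-2/n$, all $n$ responses satisfy $y_i=\bar y_i$. We may therefore study the experiment with responses $\bar y_i$.

Fix $\sigma$. Let $\Lambda_\theta$ be the likelihood ratio of this experiment with respect to the null law, under which $\bar y\sim p_0$ is independent of $x$. Two independent draws $\theta,\theta'$ share $k\sim\operatorname{Bin}(m,1/J)$ positions, and then $U,U'$ have correlation $k/m$. For a centered function $\varphi$, the Hermite expansion gives
$$
0\le\mathbb E[\varphi(U)\varphi(U')]\le(k/m)\,\mathbb E\varphi(U)^2 .
$$
Apply this to $p_\sigma(y\mid\cdot)/p_0(y)-1$ for each $y$. It follows that
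$$
\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]\le(1+k\chi/m)^n\le p^{k/6}.
$$
Since $m\le p^{1/3}$, the binomial formula gives, for large $n$,
$$
\mathbb E\,p^{k/6}\le\exp(2p^{-1/6}),\qquad\mathbb E\big[(k/m)\,p^{k/6}\big]\le2p^{1/6}/J\le4p^{-1/2}.\tag{14}
$$

By the first bound, for either sign the mixture over $\theta$ is within $o(1)$ of the null law in total variation. Any estimator $\hat\beta=(\hat a,\hat g)$ therefore has $\sigma\hat a\le0$ with probability at least $1/2-o(1)$. On this event, $(\hat a-\sigma r\mu)^2\ge r^2\mu^2$.

For the slopes we use a second-moment argument, as in Banks et al. (2018). Let $\hat u$ be a unit vector parallel to $\hat g$, and let $\|\cdot\|_F$ be the Frobenius norm. The second bound in (14) gives
$$
\mathbb E(\hat u^\top\theta)^2\le\mathbb E_0\big\|\mathbb E_\theta[\Lambda_\theta\,\theta\theta^\top]\big\|_F\le\big\{\mathbb E[(k/m)^2p^{k/6}]\big\}^{1/2}\le2n^{-3/4}.
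$$
With probability $1-o(1)$, we thus have
$$
\|\hat g-\sigma r\theta\|_2^2\ge r^2\{1-(\hat u^\top\theta)^2\}\ge r^2(1-n^{-0.7}).
$$
Hence $\|\hat\beta-\beta\|^2\ge r^2(1+\mu^2-n^{-0.7})$ with average probability at least $1/2-o(1)$, which exceeds $1/4$. ∎

We apply the lemma in two ways, separated by a small constant $\nu_0>0$.

*Case 1: $\nu\le\nu_0$.* Put $h=C_1(\sqrt\nu\vee\Delta^{1/3})$, where $C_1=1\vee4\omega_0$. Fix a smooth function $G_1$ supported on $[-2,2]$ with $G_1(y)=y$ on $[-1,1]$. Define
$$
\omega=\omega_0-h\operatorname{sign}(\bar U),\qquad\mu=h\,\mathbb E|\bar U|/\omega_0 ,
$$
so that $\mathbb E\omega=\omega_0$ and $\mathbb E[\omega(\mu+\bar U)]=0$. Let $p_\sigma(\cdot\mid U)$ have distribution function
$$
H_{\omega_0}(y)+(\omega-\omega_0)\,hG_1(y/h)-\omega q\,G(y).\tag{15}
$$
The average of (15) over $U$ is $H_{\omega_0}$ for both signs.

Take $m=\lceil C_2nh^3/L\rceil$ with $C_2\ge1$, and $r=\eta/\sqrt m$. Since $h^3\ge\Delta\ge L/n$,
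$$
r^2\asymp\Delta^2/h^3,\qquad r^2\le\Delta\le h^3,\qquad|q|\le C\sqrt{\Delta\log n}\le h\wedge q_0 .
$$
The last step holds for large $n$, because $\Delta\le(\log n)^{-4}$.

On $[-h,h]$, the function (15) equals $\tau+\omega(y-q)$, so its $\tau$-quantile is $q$. The middle term changes the density by at most $Ch$, and it changes the Lipschitz constant by at most $\|G_1''\|_\infty$. For small $\nu_0$ and large $n$, (15) is therefore a distribution function for which Condition 1 holds.

We may take $\chi=Ch^3$, since the two perturbations contribute $O(h^3)$ and $O(r^2)$. Choosing $C_2$ large gives $6n\chi/\log p\le m$. Also $m\le n$ for large $n$. Finally, $\mu\ge h/(2\omega_0)$, so $\mu^2\ge4(\nu\vee n^{-2/3})$. Lemma 3 yields
$$
\mathcal R(\nu)\ge r^2\mu^2/2\gtrsim\Delta^2/h .
$$

*Case 2: $\nu_0<\nu\le\nu_-$.* Let $\mu$ solve $\mathbb E(\mu+\bar U)_+=\kappa\,\mathbb E(\mu+\bar U)_-$. Then $\mu\to e_\kappa$ as $n\to\infty$. Put $\omega=f_u$ when $\mu+\bar U<0$, and $\omega=f_l$ otherwise, so that $\mathbb E[\omega(\mu+\bar U)]=0$.

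Take $m=\lceil C_2n/L\rceil$ and $r=\eta/\sqrt m\asymp\Delta$. Then $|q|\le C\Delta\sqrt{\log n}\le q_0$ for large $n$. Let $p_\sigma(\cdot\mid U)$ be the density of $F_{\omega,q}$. Its average over $U$ is $p_0=\mathbb EH_\omega'$ for both signs.

Both values of $\omega$ have probability at least $c$. Hence $p_\sigma\le Cp_0$, and we may take $\chi=C$. For $C_2$ large and then $n$ large, Lemma 3 applies and gives
$$
\mathcal R(\nu)\ge r^2\{e_\kappa^2-\nu_--o(1)\}\gtrsim\Delta^2\gtrsim\Delta^2/\sqrt\nu .
$$

The two cases, together with the bound $\log M/n$, prove the theorem. ∎
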